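\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{A Criterion for the Polynomial Ergodicity of the One-Dimensional Zig-Zag Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for the one-dimensional Zig-Zag process to be polynomially ergodic of a prescribed order, valid for every positive $C^1$ target and every locally bounded refresh rate. Under regular variation, and in particular for Student targets, we find the asymptotics of the total variation distance to equilibrium with an explicit constant.
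\end{abstract}

\section{Introduction}

The Zig-Zag process is a non-reversible piecewise deterministic process used in Markov chain Monte Carlo. It was obtained in \cite{BR} from a lifted Metropolis--Hastings chain and developed into a general sampler in \cite{BFR}. Its ergodicity, and its exponential ergodicity for light tails, are established in \cite{BRZ}. Heavy tails rule out exponential convergence \cite{SUZZ}, so one asks which polynomial rates hold.

In dimension one, the closest result to ours is that of Vasdekis and Roberts \cite{VR}. Let the target be proportional to $e^{-U}$ and let $\gamma$ be the refresh rate. They prove polynomial ergodicity of every order $k<\nu$ when $|U'(x)|\ge(1+\nu)/|x|$ in the tails and $\gamma/|U'|\to0$. They also exclude orders above $\nu$ for the Student distribution with $\nu$ degrees of freedom. They leave open whether order $\nu$ is attained, and whether their condition on $\gamma$ is needed. Polynomial upper bounds for piecewise deterministic samplers, also in higher dimensions, have been obtained by hypocoercivity \cite{ADW} and by drift conditions \cite{RR}. General lower bounds are developed in \cite{BM}, and \cite{GRW} limits the acceleration available to a lifted process. To our knowledge, none of these results characterises the pairs $(U,\gamma)$ for which a given order holds.

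This note gives such a characterisation. The process is polynomially ergodic of order $k$ if and only if an explicit function of $U$ and $\gamma$ is bounded. No assumption is made on the tails, the number of modes or the size of $\gamma$. The theorem of \cite{VR} and the answers to both of its open questions follow in a few lines. We then compute the leading term of the total variation distance. For example, for a Student target $\pi$ and $|x|\gamma(x)\to\kappa\in[0,\infty)$, the distance at time $t$ is asymptotic to
\[
\frac{\Gamma(1+\nu+\kappa)}{\Gamma(1+\nu)\Gamma(1+\kappa)}\;\pi(|x|>t/2).
\]

Several ideas are borrowed. The criterion is modelled on Muckenhoupt's condition \cite{Mu} and its version for weak Poincar\'e inequalities \cite{BCR}, which concern reversible diffusions; see \cite{LLL} for related results on hitting times. Regeneration of the Zig-Zag process at the origin is used in \cite{BD}, and scale functions for run-and-tumble processes appear in the physics literature, for example in \cite{Mo}. Our upper bound uses a good-$\lambda$ inequality in the manner of \cite{Bu}. Our lower bound compares tails, as in \cite{Ha,BM,VR}. That the error in the renewal theorem is governed by the integrated tail of the cycle length is a classical principle \cite{Ro,Go}; we prove the version we need.

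Section 2 defines the process and states the results, and Section 3 proves them. Section 4 discusses the choice of refresh rate and compares the rates with those of reversible algorithms.

\section{Results}

Let $E=\RR\times\{-1,+1\}$, let $\pi\propto e^{-U}$ be a probability density with $U\in C^1(\RR)$, and let $\gamma:\RR\to[0,\infty)$ be measurable and locally bounded. These are our only standing assumptions. The Zig-Zag process $Z_t=(X_t,\Theta_t)$ moves according to $dX_t/dt=\Theta_t$, and $\Theta_t$ changes sign at rate $\lambda(X_t,\Theta_t)$, where
\[
\lambda(x,\theta)=[\theta U'(x)]^++\gamma(x).
\]
Its invariant law $\mu$ is the product of $\pi$ and the uniform law on $\{-1,+1\}$. For a signed measure $\sigma$ we put $\|\sigma\|_{TV}=\sup_A|\sigma(A)|$, and we write
\[
D_z(t)=\|\PP_z(Z_t\in\cdot)-\mu\|_{TV},\qquad z\in E.
\]
The notation $f\asymp g$ means $f=O(g)$ and $g=O(f)$ at infinity, and $f\sim g$ means $f/g\to1$.

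\begin{definition}
The process is \emph{polynomially ergodic of order} $k>0$ if $\sup_{t>0}t^kD_z(t)<\infty$ for every $z\in E$. A function $r:[0,\infty)\to(0,\infty)$ is a \emph{doubling rate} if it is non-increasing, tends to zero, and satisfies $r(t)\le Q\,r(2t)$ for some constant $Q$ and all $t$.
\end{definition}

Both $(1+t)^{-k}$ and $1/\log(e+t)$ are doubling rates. The criterion involves two functions. For $x\ge0$ let
\[
\Pi(x)=\int_x^\infty\pi(y)\,dy,\qquad V(x)=\frac1{\pi(0)}+\int_0^x\frac{\lambda(y,+1)}{\pi(y)}\,dy,
\]
and for $x<0$ let
\[
\Pi(x)=\int_{-\infty}^x\pi(y)\,dy,\qquad V(x)=\frac1{\pi(0)}+\int_x^0\frac{\lambda(y,-1)}{\pi(y)}\,dy.
\]
With the convention $\sup\emptyset=0$, define the non-increasing function
\[
\Phi(t)=\sup\{\Pi(x):\ x\ne0,\ \Pi(x)V(x)\ge t\}.
\]
We can now state the main theorem.

\begin{theorem}[Criterion for polynomial ergodicity]\label{thm:main}
Let $k>0$. The Zig-Zag process is polynomially ergodic of order $k$ if and only if
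\begin{equation}\label{eq:crit}
\sup_{x\ne0}\ \Pi(x)^{1+1/k}\,V(x)<\infty .
\end{equation}
In that case there is a constant $B$ such that, for all $(x,\theta)\in E$ and $t>0$,
\begin{equation}\label{eq:bound}
D_{(x,\theta)}(t)\le\frac{BV(x)}{t^{1+k}}+\frac B{t^k}.
\end{equation}
More generally, for every doubling rate $r$ the following are equivalent:
\begin{enumerate}
\item[(a)] $D_z=O(r)$ for some $z\in E$;
\item[(b)] $\Phi=O(r)$;
\item[(c)] there is $B$ with $D_{(x,\theta)}(t)\le B\,(1+V(x)/t)\,r(t)$ for all $(x,\theta)\in E$ and $t>0$.
\end{enumerate}
If $\Phi\asymp r$, then $D_z\asymp r$ for every $z\in E$.
\end{theorem}

\begin{remark}\label{rem:mono}
Put $a=|U'|+2\gamma$ and $S(x)=1/\pi(0)+|\int_0^xa/\pi|$. Since $(1/\pi)'=U'/\pi$, we have $2V=S+1/\pi$ and $1/\pi\le S$. Hence
\begin{equation}\label{eq:VS}
S/2\le V\le S .
\end{equation}
It follows that if $\gamma_1\le C(\gamma_2+|U'|)$, then every doubling rate valid for $\gamma_2$ is valid for $\gamma_1$. Thus, for any target, more refreshment never improves the order, and refreshment bounded by a multiple of $|U'|$ never worsens it.
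\end{remark}

The first corollary treats the class of targets studied in \cite{VR}.

\begin{corollary}\label{cor:VR}
Let $\nu>0$, $p\ge1$ and $M<\infty$. Suppose that for all large $|x|$,
\[
|U'(x)|\ge\frac{1+\nu}{|x|}\qquad\text{and}\qquad\gamma(x)\le M|x|^{p-1}|U'(x)|.
\]
Then the process is polynomially ergodic of order $\nu/p$. If $p=1$, there is $B$ such that for every $\beta\in(0,1]$, $(x,\theta)\in E$ and $t>0$,
\begin{equation}\label{eq:VR}
D_{(x,\theta)}(t)\le\frac{Be^{\beta U(x)}}{t^{\beta(1+\nu)}}+\frac B{t^\nu}.
\end{equation}
\end{corollary}

Taking $\beta=(1+k)/(1+\nu)$ in \eqref{eq:VR} recovers the main theorem of \cite{VR}. The endpoint $k=\nu$ is now included, and $\gamma/|U'|$ need only be bounded in the tails. For targets comparable to a Student distribution, the criterion takes the following form.

\begin{corollary}\label{cor:dyadic}
Suppose that $\pi(x)\asymp|x|^{-1-\nu}$ as $|x|\to\infty$, with $\nu>0$. The process is polynomially ergodic of order $k$ if and only if
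\[
\int_{R\le|x|\le2R}\big(|U'(x)|+\gamma(x)\big)\,dx=O(R^{\nu/k-1})\qquad\text{as }R\to\infty.
\]
For a Student target, order $\nu$ therefore holds exactly when $\int_{R\le|x|\le2R}\gamma$ is bounded for $R\ge1$.
\end{corollary}

To identify constants we need some regularity. It is imposed only on an integral of $\gamma$.

\begin{assumption}\label{as:rv}
There is $\nu>0$ such that $xU'(x)\to1+\nu$ as $x\to+\infty$, and the function $K(x)=\int_0^xy\gamma(y)\,dy$ satisfies one of the following as $x\to+\infty$:
\begin{enumerate}
\item[(I)] $K(x)/x\to\kappa\in[0,\infty)$;
\item[(II)] $K(x)/x\to\infty$, and $K$ is regularly varying of index $p\ge1$.
\end{enumerate}
The same holds for $U(-\,\cdot)$ and $\gamma(-\,\cdot)$, possibly in the other case and with other parameters.
\end{assumption}

Write $K^{-1}(t)=\inf\{x\ge0:K(x)\ge t\}$ and
\[
N(\nu,\kappa)=\frac{\Gamma(1+\nu+\kappa)}{\Gamma(1+\nu)\Gamma(1+\kappa)},\qquad
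\rho_+(t)=\begin{cases}N(\nu,\kappa)\,\Pi(t/2)&\text{in case (I)},\\[4pt]
\Pi\big(K^{-1}(pt/2)\big)\big/\,\Gamma(1+\nu/p)&\text{in case (II)}.\end{cases}
\]
Define $\rho_-$ in the same way from $U(-\,\cdot)$ and $\gamma(-\,\cdot)$.

\begin{theorem}[Exact asymptotics]\label{thm:exact}
Under Assumption \ref{as:rv}, $D_z(t)\sim\rho_+(t)+\rho_-(t)$ for every $z\in E$.
\end{theorem}

\begin{corollary}\label{cor:student}
Let $\pi(x)\propto(1+x^2/\nu)^{-(1+\nu)/2}$, and put
\[
A_\nu=\lim_{y\to\infty}y^\nu\pi(|x|>y)=\frac{2\nu^{\nu/2-1}\,\Gamma((\nu+1)/2)}{\Gamma(1/2)\,\Gamma(\nu/2)}.
\]
For every $z\in E$,
\[
D_z(t)\sim\begin{cases}
2^\nu A_\nu\,N(\nu,\kappa)\,t^{-\nu}&\text{if }|x|\gamma(x)\to\kappa\in[0,\infty),\\[6pt]
\dfrac{A_\nu}{\Gamma(1+\nu/p)}\Big(\dfrac{2b}{p^2t}\Big)^{\nu/p}&\text{if }\gamma(x)\sim b|x|^{p-2},\ b>0,\ p>1.
\end{cases}
\]
\end{corollary}

\section{Proofs}

We begin with the generator and the standard facts that we use.

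\begin{definition}
For $f$ locally absolutely continuous in $x$, let
\[
\mathcal Lf(x,\theta)=\theta\,\partial_xf(x,\theta)+\lambda(x,\theta)\big(f(x,-\theta)-f(x,\theta)\big).
\]
\end{definition}

The process $f(Z_t)-\int_0^t\mathcal Lf(Z_s)\,ds$ is a local martingale \cite[Theorem 26.14]{Da}. There is no explosion, because the speed is one and $\lambda$ is locally bounded. Given the past, each switching position has a density, so almost surely no switch occurs at a prescribed position. We also use the basic theory of regular variation \cite[Section 1.5]{BGT} and the following result.

\begin{theorem}[{\cite[Corollary VI.1.4]{As}}]\label{thm:regen}
Consider a right-continuous regenerative process with almost surely finite delay. Suppose that its cycle length has finite mean and that its law has a non-zero absolutely continuous component. Then the law of the process at time $t$ converges in total variation to the normalised expected occupation measure of one cycle.
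\end{theorem}

Let $\tau=\inf\{t>0:X_t=0\}$. Let $E_+$ consist of $(0,+1)$ and the states with $x>0$, and let $E_-=E\setminus E_+$. Statements about $E_+$ have mirror images for $E_-$, which we use without comment. The letter $C$ denotes constants that may change from line to line. For $x\ge0$ put
\begin{equation}\label{eq:Psi}
\Psi(x)=\int_0^\infty\pi(y)V(x\wedge y)\,dy=\Pi(0)V(0)+\int_0^x\Pi\,dV .
\end{equation}
This function is non-decreasing, and $\Pi V\le\Psi$.

\begin{lemma}\label{lem:green}
Let $z=(x,\theta)\in E_+$. Then $\tau<\infty$ almost surely under $\PP_z$, and the following hold.
\begin{enumerate}
\item[(i)] For $y>x$, the probability that $X$ reaches $y$ before $\tau$ is at most $V(x)/V(y)$, with equality if $\theta=+1$.
\item[(ii)] Up to time $\tau$, the expected occupation density at $(y,\pm1)$, $y>0$, is at most $\pi(y)V(x\wedge y)$. It equals $\pi(y)/\pi(0)$ if $z=(0,+1)$.
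\item[(iii)] $\EE_z\tau\le2\Psi(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\ge0$ define
\[
h(x,+1)=V(x),\qquad h(x,-1)=V(x)-\frac1{\pi(x)}=\int_0^x\frac{\lambda(y,-1)}{\pi(y)}\,dy .
\]
Then $\mathcal Lh=0$ almost everywhere on $x>0$, and $h(0,-1)=0$. The process leaves $(0,y)$ in finite time, since from any state the probability of leaving without a switch is bounded below. It leaves in state $(0,-1)$ or $(y,+1)$. By optional stopping, the second outcome has probability $h(z)/V(y)$, which gives (i). On $[0,\infty)$ the function $V$ is non-decreasing, and it is unbounded because $V\ge1/\pi$ and $\pi$ is integrable. Letting $y\to\infty$ gives $\tau<\infty$.

The same argument applies from $(y,-1)$. From there, the process reaches $0$ without returning to $y$ with probability
\[
1-\frac{h(y,-1)}{V(y)}=\frac1{\pi(y)V(y)}.
\]
So, once level $y$ is reached, the number of visits to $(y,-1)$ before $\tau$ is geometric with mean $\pi(y)V(y)$. Each visit to $(y,+1)$ is followed by one to $(y,-1)$, and the two numbers agree if $x<y$. Level $y$ is reached with probability at most $V(x\wedge y)/V(y)$, with equality for $z=(0,+1)$. As the speed is one, the expected number of visits is the occupation density. This proves (ii), and integrating gives (iii).
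\end{proof}

Define
\[
g_\pm(t)=\frac{\pi(0)}2\,\PP_{(0,\pm1)}(\tau>t),\qquad G_\pm(t)=\PP_\mu(Z_0\in E_\pm,\ \tau>t),
\]
and put $g=g_++g_-$ and $G=G_++G_-$.

\begin{lemma}\label{lem:cycle}
We have $D_z(t)\to0$ for every $z$, and $\mu$ is invariant. For $z=(x,\theta)\in E_\pm$ and $t>0$,
\begin{equation}\label{eq:g}
G_\pm(t)=\int_t^\infty g_\pm(s)\,ds,\qquad g_\pm(t)\le\frac2tG_\pm(t/2),\qquad\PP_z(\tau>t)\le2V(x)g_\pm(t).
\end{equation}
There is $C_0$ such that, from any starting point, the expected number of zeros of $X$ in $[0,t]$ is at most $C_0(1+t)$.
\end{lemma}

\begin{proof}
The process regenerates at $(0,+1)$, and a cycle is a positive excursion followed by a negative one. By Lemma \ref{lem:green}(ii), for measurable $f\ge0$,
\begin{equation}\label{eq:cycle}
\mu(f)=\frac{\pi(0)}2\sum_\pm\EE_{(0,\pm1)}\int_0^\tau f(Z_s)\,ds .
\end{equation}
In particular the mean cycle length is $2/\pi(0)$. With positive probability a positive excursion has exactly one switch. Its length is then twice the switching position, which has a density. Theorem \ref{thm:regen} now gives $D_z(t)\to0$, and invariance follows.

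Applying \eqref{eq:cycle} to $f(z)=\mathbf 1_{E_\pm}(z)\PP_z(\tau>t)$ gives the first part of \eqref{eq:g}. The second holds because $g_\pm$ is non-increasing. An excursion from $(0,+1)$ visits $z=(x,\theta)\in E_+$ with probability $V(0)/V(x)$. Hence
\[
\PP_{(0,+1)}(\tau>t)\ge\frac{V(0)}{V(x)}\,\PP_z(\tau>t),
\]
which is the third part.

Finally, let $q=\exp(-\sup_{|x|\le1,\,\theta}\lambda(x,\theta))$. After each zero, with probability at least $q$ there is no switch for one unit of time. An interval of length one therefore contains at most $1/q$ zeros on average.
\end{proof}

The next two lemmas connect $\Phi$ with the dynamics.

\begin{lemma}\label{lem:lower}
For all $z=(x,\theta)\in E$ and $t\ge0$,
\[
D_z(t)\ge\tfrac12\,\Phi\big(2V(x)+2C_0V(0)(1+t)\big).
\]
\end{lemma}

\begin{proof}
Let $y>0$. If $X_t\ge y$, then $[y,\infty)$ is visited either before $\tau$ or during an excursion that starts in $[0,t]$. Lemmas \ref{lem:green}(i) and \ref{lem:cycle} and the strong Markov property give
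\[
\PP_z(X_t\ge y)\le\frac{V(x)+C_0V(0)(1+t)}{V(y)}.
\]
If $\Pi(y)V(y)$ is at least twice the numerator, then $D_z(t)\ge\Pi(y)-\PP_z(X_t\ge y)\ge\Pi(y)/2$. The case $y<0$ is symmetric. Take the supremum over $y$.
\end{proof}

Let $\Phi_+$ be defined like $\Phi$, with the supremum restricted to $x>0$.

\begin{lemma}\label{lem:upper}
If $r$ is a doubling rate and $\Phi_+=O(r)$, then $G_+=O(r)$.
\end{lemma}

\begin{proof}
We first show that, for all $x,t>0$,
\begin{equation}\label{eq:goodlambda}
G_+(2t)\le\frac{\Psi(x)}{V(x)}+\frac{2\Psi(x)}t\,G_+(t).
\end{equation}
Under $\PP_\mu$, the event that $X_0>0$ and $X$ visits $[x,\infty)$ before $\tau$ has probability at most
\[
\int_0^\infty\pi(y)\frac{V(x\wedge y)}{V(x)}\,dy=\frac{\Psi(x)}{V(x)}.
\]
On the rest of $\{X_0>0,\ \tau>2t\}$ we have $\tau>t$ and $0<X_t<x$, and the process avoids $0$ for a further time $t$. Given the path up to time $t$, this has probability at most $2\Psi(x)/t$, by Lemma \ref{lem:green}(iii) and Markov's inequality. This proves \eqref{eq:goodlambda}.

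We next choose $x$. After multiplying $r$ by a constant, we may assume $\Phi_+\le r$ everywhere. Write the doubling constant as $Q=2^j$, where $j>0$ is real. Then $r(s)\le Q(T/s)^jr(T)$ for $0<s\le T$. Since $V$ is continuous and unbounded, for large $T$ there is $x>0$ with $V(x)=T/r(T)$.

For $0<y\le x$, put $w=V(y)/V(x)$ and $s=Tw^{1/(1+j)}$. Either $\Pi(y)V(y)\ge s$, in which case $\Pi(y)\le r(s)$, or $\Pi(y)<s/V(y)$. In both cases
\[
\Pi(y)\le Q\,r(T)\,w^{-j/(1+j)},
\]
and by continuity this also holds at $y=0$. Insert this bound in \eqref{eq:Psi}. The term $\Pi(0)V(0)$ is covered by the range $0<w<V(0)/V(x)$ of the integral below, so
\[
\Psi(x)\le Q\,r(T)V(x)\int_0^1w^{-j/(1+j)}\,dw=C_1T,\qquad C_1=Q(1+j).
\]
Take $T=\delta t$ with $\delta=1/(4C_1Q)$. For large $t$, \eqref{eq:goodlambda} becomes
\[
G_+(2t)\le C_1r(\delta t)+\frac{G_+(t)}{2Q}.
\]
Dividing by $r(2t)\ge r(t)/Q$ gives $(G_+/r)(2t)\le C+\frac12(G_+/r)(t)$. Since $G_+/r$ is locally bounded, it is bounded.
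\end{proof}

The last lemma is the renewal estimate mentioned in the introduction.

\begin{lemma}\label{lem:renewal}
Let $r$ be a doubling rate with $G=O(r)$. Then statement (c) of Theorem \ref{thm:main} holds, and $D_z(t)=G(t)+o(r(t))$ for every $z$.
\end{lemma}

\begin{proof}
By \eqref{eq:g}, $g(t)\le Cr(t)/t$ for all $t>0$. Let $\Delta_t(z)=\PP_z(Z_t\in\cdot)-\mu$ and $d(t)=\max_\pm D_{(0,\pm1)}(t)$. The function $d$ is non-increasing, is at most one, and tends to zero. For a probability measure $\alpha$ on $E$, put
\[
H_s(\alpha)=\PP_\alpha(\tau>s)\,\mu-\PP_\alpha(Z_s\in\cdot\,,\ \tau>s),
\]
so that $\|H_s(\alpha)\|_{TV}\le\PP_\alpha(\tau>s)$. The strong Markov property gives, for $y\in E$,
\begin{equation}\label{eq:first}
\Delta_s(y)=-H_s(\delta_y)+\EE_y\big[\Delta_{s-\tau}(Z_\tau);\ \tau\le s\big].
\end{equation}

Fix $z=(x,\theta)$. For $t\ge4$ let $L=\sqrt t$, $s=t-L\ge t/2$ and $\alpha=\PP_z(Z_L\in\cdot)$. By invariance, $\Delta_t(z)=\int\Delta_s(y)\,(\alpha-\mu)(dy)$. Substitute \eqref{eq:first} and split the expectation at $\tau=s/2$. The measure $|\alpha-\mu|$ has mass $2D_z(L)$ and is at most $\alpha+\mu$, and $\tau$ has density $g$ under $\PP_\mu$. Therefore
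\[
\|\Delta_t(z)-H_s(\mu)\|_{TV}\le2D_z(L)\,d(s/2)+2\PP_\alpha(\tau>s/2)+\int_{s/2}^sg(v)\,d(s-v)\,dv .
\]
The integral is at most $g(s/2)\int_0^sd(v)\,dv=o(r(t))$. The middle probability is the $\PP_z$-probability that $X$ has no zero in $(L,L+s/2]$. That requires either $\tau>s/2$, or an excursion longer than $s/2$ starting in $[0,L]$. By Lemma \ref{lem:cycle} this has probability at most
\[
2\big(V(x)+C_0V(0)(1+L)\big)\,g(s/2)=o(r(t)).
\]
We have shown that
\begin{equation}\label{eq:boot}
\|\Delta_t(z)-H_s(\mu)\|_{TV}\le2D_z(\sqrt t)\,d(t/4)+o(r(t)).
\end{equation}

Take $z=(0,\pm1)$ and use $\|H_s(\mu)\|_{TV}\le G(s)\le Cr(t)$. For large $t$ we get
\[
(d/r)(t)\le C+2Q^2d(\sqrt t)\,(d/r)(t/4)\le C+\tfrac12(d/r)(t/4).
\]
Hence $d=O(r)$. Now \eqref{eq:first} and \eqref{eq:g} give
\[
D_z(t)\le\PP_z(\tau>t/2)+d(t/2)\le2V(x)g(t/2)+d(t/2),
\]
which implies (c). Moreover, the right side of \eqref{eq:boot} is now $o(r(t))$ for every $z$.

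It remains to estimate $\|H_s(\mu)\|_{TV}$, which is at most $G(s)$. Let $A_b=[-b,b]\times\{-1,+1\}$. By \eqref{eq:cycle}, the Markov property at time $s$ and Lemma \ref{lem:green}(ii),
\[
\PP_\mu(Z_s\in A_b,\ \tau>s)=\frac{\pi(0)}2\sum_\pm\EE_{(0,\pm1)}\int_s^{\tau\vee s}\mathbf 1_{A_b}(Z_v)\,dv\le2g(s)\int_{-b}^b\pi V=o(r(t)).
\]
Thus $\|H_s(\mu)\|_{TV}\ge G(s)\mu(A_b)-o(r(t))$ for each $b$. Since $G=O(r)$ and $\mu(A_b)\to1$, we obtain $\|H_s(\mu)\|_{TV}=G(s)+o(r(t))$. Finally, $0\le G(s)-G(t)\le Lg(s)=o(r(t))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:lower}, for each $z$ there is $C$ with $\Phi(Ct)\le2D_z(t)$ for $t\ge1$. Since $r$ is doubling, (a) implies (b), and $\Phi\asymp r$ implies $r=O(D_z)$. Lemma \ref{lem:upper}, its mirror image and Lemma \ref{lem:renewal} show that (b) implies (c). Clearly (c) implies that $D_z=O(r)$ for every $z$. This proves the statements about doubling rates.

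Now take $r(t)=(1+t)^{-k}$. By the definition of $\Phi$,
\[
\sup_{t>0}t^k\Phi(t)=\sup_{x\ne0}\Pi(x)\big(\Pi(x)V(x)\big)^k .
\]
So (b) is equivalent to \eqref{eq:crit}, and (c) gives \eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:VR}]
Let the hypotheses hold for $x\ge x_0\ge1$. There $U'$ has constant sign, which is positive because $\pi$ is integrable. Hence $\pi(y)\le\pi(x)(x/y)^{1+\nu}$ for $y\ge x\ge x_0$, and so
\[
\Pi(x)\le x\pi(x)/\nu\le Cx^{-\nu}.
\]
Also
\[
V(x)\le V(x_0)+(1+Mx^{p-1})\int_{x_0}^x\frac{U'}\pi\le\frac{Cx^{p-1}}{\pi(x)}.
\]
Thus $\Pi V\le Cx^p$ and $\Pi^{p/\nu}\le Cx^{-p}$. Together with the mirror estimates, this gives \eqref{eq:crit} for $k=\nu/p$. If $p=1$, then $V\le Ce^U$ on $\RR$. Inequality \eqref{eq:VR} follows from \eqref{eq:bound}, from $D_z\le1$ and from $\min\{1,w\}\le w^\beta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dyadic}]
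Here $\Pi(x)\asymp|x|^{-\nu}$. By \eqref{eq:VS}, condition \eqref{eq:crit} is equivalent to
\[
\int_{|x|\le R}|x|^{1+\nu}a(x)\,dx=O(R^{\nu+\nu/k}).
\]
The exponent is positive, so by summing over dyadic shells this is equivalent to the same bound for the integral over $R\le|x|\le2R$. That is the stated condition. For a Student target, $|U'(x)|\sim(1+\nu)/|x|$, so the integrals of $|U'|$ over these shells are bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We show that $G_+\sim\rho_+\asymp r$ for some doubling rate $r$. The mirror statement then also holds. A sum of two doubling rates is a doubling rate, so Lemma \ref{lem:renewal} gives $D_z\sim G\sim\rho_++\rho_-$.

\medskip\noindent\emph{Step 1: preliminary bounds.}
At $+\infty$ the density $\pi$ is regularly varying of index $-1-\nu$, and $\Pi(x)\sim x\pi(x)/\nu$. Put
\[
\Lambda(x)=\int_0^xya(y)\,dy=(1+\nu+o(1))\,x+2K(x).
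\]
In case (I), set $p=1$, $c=1+\nu+2\kappa$ and $\varepsilon=1/c$. In case (II), set $\varepsilon=0$. In both cases $\Lambda$ is continuous, eventually strictly increasing and regularly varying of index $p$, and $x/\Lambda(x)\to\varepsilon$. The function $r=\Pi\circ\Lambda^{-1}$ is non-increasing and regularly varying of index $-\nu/p$, so it is a doubling rate.

Since $\Pi(y)/\pi(y)\le C(1+y)$ and $\lambda\le a$, formula \eqref{eq:Psi} gives
\begin{equation}\label{eq:PsiLambda}
\Pi(x)V(x)\le\Psi(x)\le C(1+\Lambda(x)).
\end{equation}
Hence $\Phi_+=O(r)$. By Lemma \ref{lem:upper} and \eqref{eq:g}, $g_+(t)=O(r(t)/t)$.

\medskip\noindent\emph{Step 2: a scaling limit for $\tau$.}
For $s,x>0$ let $f_\pm(x)=\EE_{(x,\pm1)}e^{-s\tau}$. Conditioning on the first switch shows that $f_\pm$ are locally absolutely continuous and that, almost everywhere,
\begin{equation}\label{eq:system}
f_+'=sf_+-\lambda(\cdot,+1)(f_--f_+),\qquad f_-'=-sf_--\lambda(\cdot,-1)(f_--f_+).
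\end{equation}
Put $u=(f_++f_-)/2$ and $w=(f_--f_+)/2$. Then $u'=-(a+s)w$ and $(\pi w)'=-s\pi u$. Since $\pi w\to0$ at infinity,
\begin{equation}\label{eq:u}
u'(x)=-s\,(a(x)+s)\int_x^\infty\frac{\pi(x')}{\pi(x)}\,u(x')\,dx'.
\end{equation}
In particular $u$ is non-increasing.

Fix $\sigma>0$. For large $R$, take $s=\sigma/\Lambda(R)$ and $u_R(y)=u(Ry)$. Then $u_R'=-\sigma m_RJ_R$, where
\[
m_R(y)=\frac{R^2(a(Ry)+s)}{\Lambda(R)},\qquad J_R(y)=\int_y^\infty\frac{\pi(Ry')}{\pi(Ry)}\,u_R(y')\,dy'.
\]
The $y$-derivative of $\Lambda(Ry)/\Lambda(R)$ is $yR^2a(Ry)/\Lambda(R)$, and $\Lambda(Ry)/\Lambda(R)\to y^p$. So $m_R(y)\,dy$ converges weakly to $(py^{p-2}+\sigma\varepsilon^2)\,dy$ on compact subintervals of $(0,\infty)$.

By Helly's theorem, any sequence $R\to\infty$ has a subsequence along which $u_R$ converges pointwise to some $v$ with values in $[0,1]$. By the uniform convergence theorem and Potter's bounds, $J_R$ then converges locally uniformly to $y^{1+\nu}\int_y^\infty x^{-1-\nu}v(x)\,dx$. Lemma \ref{lem:green}(iii) and \eqref{eq:PsiLambda} give $1-u_R(y)\le2s\Psi(Ry)$, and so $1-v(y)\le C\sigma y^p$. Passing to the limit in the integrated equation, we find
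\begin{equation}\label{eq:limit}
v'(y)=-\sigma\,(py^{p-2}+\sigma\varepsilon^2)\,y^{1+\nu}\int_y^\infty x^{-1-\nu}v(x)\,dx,\qquad v(0+)=1 .
\end{equation}

This problem has at most one bounded solution. Indeed, let $\tilde v$ be the difference of two, and put $I(y)=\int_y^\infty x^{-1-\nu}\tilde v(x)\,dx$. Then $\tilde v'=-qI$ for a positive function $q$, and
\[
(\tilde vI)'=-qI^2-y^{-1-\nu}\tilde v^2\le0 .
\]
Since $\tilde vI\to0$ at infinity, $\tilde vI\ge0$. Hence $(\tilde v^2)'=-2q\tilde vI\le0$, and $\tilde v(0+)=0$ forces $\tilde v=0$. It follows that $u_R\to v$ pointwise along the whole family.

\medskip\noindent\emph{Step 3: identification of the limit.}
We exhibit a positive random variable $\xi$, not depending on $\sigma$, such that $v(y)=\EE\exp(-\sigma y^p\xi)$ solves \eqref{eq:limit}.

In case (II), let $k=\nu/p$ and $\xi=1/(pY)$, where $Y$ has the standard gamma law with shape $1+k$. This is the familiar law of the time taken by a Bessel process to hit zero, up to scaling. For $q>0$ put $F_j(q)=\int_0^\infty x^{j-1}e^{-x-q/x}\,dx$. Then $F_j'=-F_{j-1}$, and the substitution $x\mapsto q/x$ gives $F_j(q)=q^jF_{-j}(q)$. Therefore
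\[
F_{k+1}'(q)=-q^kF_{-k}(q)=-q^k\int_q^\infty x^{-k-1}F_{k+1}(x)\,dx .
\]
With $q=\sigma y^p/p$, this says that $F_{k+1}(q)/\Gamma(1+k)=\EE\exp(-\sigma y^p\xi)$ solves \eqref{eq:limit} with $\varepsilon=0$. Moreover,
\begin{equation}\label{eq:momII}
\EE\,\xi^{\nu/p}=\frac{p^{-\nu/p}}{\Gamma(1+\nu/p)}.
\end{equation}

In case (I), let $\ell=1+\nu+\kappa$ and
\[
W(x)=2^{1+\nu}N(\nu,\kappa)\,(x-1)^\kappa(x+1)^{-\ell},\qquad x>1.
\]
Let $\zeta_+$ and $\zeta_-$ have densities $\ell W(x)/(x+1)$ and $\kappa W(x)/(x-1)$ on $(1,\infty)$, with $\zeta_-=1$ if $\kappa=0$. These are probability densities: the change of variable $x\mapsto2/(1+x)$ turns them into the $\mathrm{Beta}(1+\nu,1+\kappa)$ and $\mathrm{Beta}(1+\nu,\kappa)$ densities. Since $W'=\kappa W/(x-1)-\ell W/(x+1)$ and $W(\infty)=0$, we have
\[
\PP(\zeta_+>x)-\PP(\zeta_->x)=W(x),\qquad x>1.
\]
Now set $s=\sigma/c$ and $\varphi_\pm(y)=\EE e^{-sy\zeta_\pm}$. The last identity gives $\varphi_--\varphi_+=sy\int_1^\infty e^{-syx}W(x)\,dx$. Consequently
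\begin{align*}
\varphi_+'-s\varphi_+&=-s\,\EE\big[(\zeta_++1)e^{-sy\zeta_+}\big]=-\frac\ell y\,(\varphi_--\varphi_+),\\
\varphi_-'+s\varphi_-&=-s\,\EE\big[(\zeta_--1)e^{-sy\zeta_-}\big]=-\frac\kappa y\,(\varphi_--\varphi_+).
\end{align*}
This is \eqref{eq:system} with rates $\ell/y$ and $\kappa/y$, which correspond to $\pi(y)\propto y^{-1-\nu}$ and $a(y)=c/y$. The calculation leading to \eqref{eq:u} then shows that $(\varphi_++\varphi_-)/2$ solves \eqref{eq:limit} with $p=1$ and $\varepsilon=1/c$. So we take $\xi$ to be $\zeta_+/c$ or $\zeta_-/c$, each with probability $1/2$.

To find the moment of $\xi$, observe that
\[
\big(x^{1+\nu}W(x)\big)'=x^\nu W(x)\Big(\frac\ell{x+1}+\frac\kappa{x-1}\Big).
\]
Integrating over $(1,\infty)$ gives $\EE\zeta_+^\nu+\EE\zeta_-^\nu=2^{1+\nu}N(\nu,\kappa)$. When $\kappa=0$, the boundary term $W(1+)=1$ accounts for $\EE\zeta_-^\nu=1$. Hence
\begin{equation}\label{eq:momI}
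\EE\,\xi^\nu=(2/c)^\nu N(\nu,\kappa).
\end{equation}

\medskip\noindent\emph{Step 4: averaging over the starting point.}
Let $\bar\PP_x=\frac12(\PP_{(x,+1)}+\PP_{(x,-1)})$. By Steps 2 and 3 and the continuity theorem for Laplace transforms, the law of $\tau/\Lambda(R)$ under $\bar\PP_{Ry}$ converges to that of $y^p\xi$. Thus $\bar\PP_{Ry}(\tau>\Lambda(R))\to\PP(y^p\xi>1)$ for almost every $y>0$. Write
\[
\frac{G_+(\Lambda(R))}{\Pi(R)}=\int_0^\infty\frac{R\,\pi(Ry)}{\Pi(R)}\,\bar\PP_{Ry}(\tau>\Lambda(R))\,dy .
\]
Fix $\eta>0$. By Potter's bounds and dominated convergence, the integral over $y\ge\eta$ tends to $\int_\eta^\infty\nu y^{-1-\nu}\PP(y^p\xi>1)\,dy$. By \eqref{eq:g} and Step 1, the integral over $y<\eta$ is at most
\[
\frac{2g_+(\Lambda(R))\,\Psi(\eta R)}{\Pi(R)}\le C\,\frac{1+\Lambda(\eta R)}{\Lambda(R)}\longrightarrow C\eta^p,
\]
with $C$ independent of $\eta$. Letting $\eta\to0$, we conclude that
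\[
\frac{G_+(t)}{r(t)}\longrightarrow\int_0^\infty\nu y^{-1-\nu}\,\PP(y^p\xi>1)\,dy=\EE\,\xi^{\nu/p}.
\]
In case (I), $r(t)\sim\Pi(t/c)\sim(c/2)^\nu\Pi(t/2)$. In case (II), $\Lambda\sim2K$, so $r(t)\sim p^{\nu/p}\,\Pi(K^{-1}(pt/2))$. By \eqref{eq:momI} and \eqref{eq:momII}, $G_+\sim\rho_+$ in both cases.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:student}]
We have $xU'(x)\to1+\nu$ in both directions. If $|x|\gamma(x)\to\kappa$, then (I) holds on both sides. If $\gamma(x)\sim b|x|^{p-2}$ with $p>1$, then (II) holds with $K(x)\sim bx^p/p$, so $K^{-1}(pt/2)\sim(p^2t/(2b))^{1/p}$. Apply Theorem \ref{thm:exact} and $\pi(|x|>y)\sim A_\nu y^{-\nu}$.
\end{proof}

\section{Discussion}

Corollary \ref{cor:student} quantifies the cost of refreshment. A rate $\kappa/|x|$ keeps the order $\nu$ and multiplies the error by $N(\nu,\kappa)$, which increases from $1$ and grows like $\kappa^\nu/\Gamma(1+\nu)$. The simulations in \cite{VR} use the Cauchy target with $\gamma=0$, $\gamma=|U'|$ and $\gamma=1$. For these three choices we obtain, respectively,
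\[
D_z(t)\sim\frac{2A_1}t,\qquad D_z(t)\sim\frac{6A_1}t,\qquad D_z(t)\sim\frac{A_1^{3/2}}{\sqrt t},\qquad A_1\approx0.637.
\]
This agrees with the ranking observed there for the mean square error of ergodic averages. On a Student target, a constant refresh rate gives order exactly $\nu/2$. This is also the critical exponent of Random Walk Metropolis with finite variance proposals and of MALA \cite{JT,JR}, so the advantage in order is then lost.

The advantage can also be lost with no refreshment at all. The one-dimensional criterion for weak Poincar\'e inequalities \cite{BCR}, which controls the Langevin diffusion, has $\int_0^x1/\pi$ where ours has $V$. It is therefore unaffected by bounded perturbations of $U$. By contrast, $V$ depends on the total variation of $1/\pi$. For $\omega>0$, take $\gamma=0$ and
\[
U(x)=\frac{1+\nu}2\log\Big(1+\frac{x^2}\nu\Big)+\sin\big((1+x^2)^{\omega/2}\big).
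\]
This density is within constant factors of a Student density, but $\int_R^{2R}|U'|\asymp R^\omega$. By Corollary \ref{cor:dyadic}, order $k$ holds if and only if $k\le\nu/(1+\omega)$. The size of the tails therefore does not determine the order, which can be arbitrarily small.

Our arguments use the explicit harmonic function of Lemma \ref{lem:green} and the doubling property of the rate. They give no characterisation in higher dimensions, or for stretched exponential rates.

\end{document}
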